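# On analyticity with respect to the replica number in ±J spin glasses: how fast zeros can approach the real axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete random energy model of size $N$, the complex zeros of the moment $\langle Z^n\rangle$ approach a critical replica number $0<n_c<1$ at the rate $N^{-1/2}$. We determine which faster power laws are possible in spin glasses with $O(N)$ independent symmetric couplings of Gaussian or ±J type. For Gaussian couplings, a known log-concavity property excludes every faster rate in ${\rm Re}\,n\le1$. For ±J couplings the elementary limit is $N^{-1}$, and we show that every rate $N^{-\gamma}$ with $1/2<\gamma\le1$ occurs in specially constructed models with at most three spins per interaction. A translation-invariant two-dimensional model attains $\gamma=1$, with a first order transition, at all sufficiently low temperatures. Models built on a tree attain each $\gamma\in(1/2,1)$ at a suitable temperature, with a transition of order $1/\gamma$. The spin glass susceptibility stays bounded across all these transitions.

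## 1. Introduction

The replica method studies a disordered system of $N$ spins through the functions
$$
\phi_N(n)=\frac1N\log\langle Z^n\rangle,\qquad \phi(n)=\lim_{N\to\infty}\phi_N(n),\tag{1}
$$
where $Z$ is the partition function and $\langle\cdots\rangle$ is the disorder average. An expression found at positive integers $n$ must be carried down to $n=0$. The singularities that $\phi$ can have in $0<n<1$ are therefore of basic importance.

Ogure and Kabashima exhibited such a singularity in the discrete random energy model (DREM), where it produces one step replica symmetry breaking (RSB) [1]. In [2] they described it, in the manner of Yang and Lee [3], by the complex zeros of $\langle Z^n\rangle$. The closest zero lies at distance of order $N^{-1/2}$ from the real axis. The locus of zeros meets the axis at the angle $\pi/4$, as in a second order transition.

Sharper transitions are familiar for $n>1$. There, first order transitions occur in both the DREM and the Sherrington–Kirkpatrick model [2, 4]. For $n<1$, earlier work points towards weak singularities. With Gaussian disorder, Chen proved differentiability of $\phi$ at negative $n$ [5]. More recently, gauge symmetry has been combined with log-concavity to bound fluctuations in Gaussian models [6, 7]. For ±J couplings, Obuchi et al. computed zero-temperature zeros on Cayley trees and hierarchical lattices [8, 9]. They observed sequences approaching the real axis with no apparent relation to RSB. We know of no earlier proof, for independent symmetric couplings, of a rate faster than $N^{-1/2}$ in $0<n<1$.

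This raises the question of whether the rate found in [2] is a general limit. We show that it is for Gaussian couplings, and that for ±J couplings it can be exceeded by every power that the size of $\log Z$ allows. The main tool is a family of ±J models whose moment is exactly the partition function of a repulsive lattice gas, with $n$ acting as a chemical potential.

Section 2 gives the two lower bounds on the distance of the zeros from the real axis and illustrates the mechanism of the examples. Section 3 contains the main results. We derive the exact expression of the moment, and then obtain the rate $N^{-1}$ on the square lattice and the rates $N^{-\gamma}$, $1/2<\gamma<1$, on a binary tree. Section 4 is a summary.

## 2. Complex zeros and the distribution of couplings

### 2.1. Zero-free strips

We consider Ising spins $S_1,\dots,S_N$ with
$$
\mathcal H=-\sum_{\mu=1}^M J_\mu S_\mu,\qquad S_\mu=\prod_{i\in\partial\mu}S_i,\qquad Z=\sum_S e^{-\beta\mathcal H}.\tag{2}
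$$
Each *bond* $\mu$ acts on a fixed non-empty set $\partial\mu$ of spins, and the $J_\mu$ are independent. In a *±J model* they equal $\pm1$ with probability $1/2$. In a *Gaussian model* they are standard normal.

For real $n$ we write $\langle A\rangle_n=\langle Z^nA\rangle/\langle Z^n\rangle$. The variance of $\log Z$ under this reweighted law is $N\phi_N''(n)$.

**Proposition 1.**

(a) *In a ±J model, every zero of $\langle Z^n\rangle$ satisfies $|{\rm Im}\,n|\ge\pi/(\beta M)$.*

(b) *In a Gaussian model, $\phi_N''(n)\le\beta^2M/N$ for real $n\le1$, and every zero with ${\rm Re}\,n\le1$ satisfies $|{\rm Im}\,n|\ge\sqrt2/(\beta\sqrt M)$.*

*Proof.* Write $n=a+{\rm i}b$.

(a) We have $2^N\le Z\le2^Ne^{\beta M}$, the first inequality by Jensen. If $|b|\beta M<\pi$, all values of $Z^n$ lie in a sector of angle less than $\pi$, so their average is not zero.

(b) Write $Z^a=Z^{a-1}\sum_Se^{-\beta\mathcal H}$ and substitute $J_\mu\to J_\mu S_\mu$ in each term. This leaves $Z$ unchanged. Hence $Z$ has the same law under $\langle\cdots\rangle_a$ as under the density proportional to
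$$
\exp\Big(-\tfrac12\sum_\mu J_\mu^2+\beta\sum_\mu J_\mu-(1-a)\log Z\Big).
$$
Since $\log Z$ is convex in $J$, the Hessian of minus the exponent is at least the identity when $a\le1$. For such a density, the Brascamp–Lieb inequality [10] bounds the variance of a function by the mean square of its gradient. The variance of $\log Z$ is thus at most $\beta^2M$. It follows that
$$
\big\langle\cos\big(b(\log Z-\langle\log Z\rangle_a)\big)\big\rangle_a\ge1-b^2\beta^2M/2,
$$
which is positive in the stated strip. ∎

The log-concavity used in (b) is known; see in particular [6, section 5]. We include its consequence for zeros for comparison. When $M=O(N)$, it rules out any rate faster than that of the DREM in ${\rm Re}\,n\le 1$, and any divergence of $\phi''$ in $n<1$.

### 2.2. Simple example

If $\log Z$ takes just two values, which differ by $N\Delta$, the zeros are $n_c\pm(2k-1)\pi{\rm i}/(N\Delta)$ for some real $n_c$. To reach the order of bound (a), we therefore want the reweighted disorder to have two coexisting phases. The couplings are independent, so all interaction between them must come from the weight $Z^n$.

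Let $\eta_1,\eta_2,\eta_{12}$ be independent variables in $\{0,1\}$, with $\eta_{12}=1$ having probability $1/q$. Consider
$$
Z=1+w\eta_1+w\eta_2+w^2\eta_1\eta_2\,q\eta_{12}.
$$
For $n>0$ and large $w$, either of the events $\eta_1=1$ and $\eta_2=1$ alone receives a weight of about $w^n$. Together they receive about $w^{2n}q^{n-1}$. For $0<n<1$ and large $q$, the two events thus repel each other strongly. We will realize this interaction exactly on the edges of a graph.

### 2.3. Remarks

To test for RSB, we use the connected thermal correlations $c_{ij}$ of $S_i$ and $S_j$, and put
$$
\chi(n)=\frac1N\sum_{i,j}\langle|c_{ij}|\rangle_n.\tag{3}
$$
This dominates the spin glass susceptibility. The reweighted mean of the thermal variance of the overlap is at most $3\chi/N$. A bounded $\chi$ therefore excludes RSB in the sense of a fluctuating overlap.

Below, $A\asymp B$ means that $A/B$ lies between two positive constants. The letters $c,c'$ denote positive constants whose values may change. No constant depends on the system size.

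## 3. Complex zeros with respect to the replica number for ±J block models

Our main results are the following. In both, every bond contains at most three spins and every spin belongs to a bounded number of bonds, so that $M\asymp N$.

**Theorem 2.** *Let $0<\bar n<1$. There exist $\beta_0$ and a translation-invariant finite-range ±J model on a torus of $L\times L$ cells such that, for every $\beta\ge\beta_0$, the following holds for some $n_c\in(0,1)$ and $\Delta>0$.*

(i) *The derivative of $\phi$ jumps by at least $\Delta$ at $n_c$.*

(ii) *For large $L$, the moment $\langle Z^n\rangle$ has simple zeros at*
$$
n_{\pm k}=n_c\pm\frac{(2k-1)\pi{\rm i}}{N\Delta}+O\Big(\frac{k^2}{N^2}\Big),\qquad 1\le k\le L/10.\tag{4}
$$
*All its other zeros are at distance at least $c/L$ from $n_c$.*

(iii) *For some $c>0$, $\chi(n)$ is bounded uniformly in $N$ and in $0\le n\le n_c+c$.*

*As $\beta$ varies, $n_c$ takes every value in $(0,\bar n]$.*

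**Theorem 3.** *Let $1/2<\gamma<1$. There exist a sequence of ±J models, an inverse temperature $\beta$ and a point $n_c\in(0,1)$ with the following properties.*

(i) *For real $n$ near $n_c$,*
$$
\phi(n)-\phi(n_c)-\phi'(n_c)(n-n_c)\asymp|n-n_c|^{1/\gamma}.\tag{5}
$$

(ii) *The distance from $n_c$ to the closest zero of $\langle Z^n\rangle$ is $\asymp N^{-\gamma}$.*

(iii) *For some $c>0$, $\chi(n)$ is bounded uniformly in $N$ and in $0\le n\le n_c+c$.*

### 3.1. Model definition and an exact lattice gas expression

We use the correspondence between spin glasses and parity check codes [11], placing a block derived from a Hamming code on each vertex of a graph.

Let $G$ be a finite graph with all degrees at most 10. Fix a power of two $q\ge2$. For each vertex $v$, fix a power of two $Q_v\ge2$ and a positive integer $\kappa_v$. Put
$$
R=q^{20}\max_vQ_v,\qquad R_v=\kappa_vR\,q^{-\deg v}.
$$

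**Checks.** Give each vertex $v$ a set $F_v$ of $\log_2Q_v$ labels, and each edge $e$ a set $F_e$ of $\log_2q$ labels. These sets are disjoint, and their elements are called checks. Let $I$ be the set of all checks, and let $I_v=F_v\cup\bigcup_{e\ni v}F_e$.

**Links.** A link is a pair $(v,g)$ with $\emptyset\ne g\subset I_v$. It carries a variable $X_{v,g}=\pm1$, subject to
$$
\prod_{(v,g):\,i\in g}X_{v,g}=1\qquad(i\in I).\tag{6}
$$
To solve these constraints, choose for each $i$ a vertex $v(i)$ with $i\in I_{v(i)}$. The variables of all links other than the $(v(i),\{i\})$ are taken as free Ising spins. Equation (6) then expresses each $X_{v(i),\{i\}}$ as a product of fewer than $q^{10}\max_vQ_v$ free spins.

**Bonds.** For each link, write $X_{v,g}=X^{(1)}\cdots X^{(R_v)}$, where each factor is a free spin or the constant 1. Introduce new spins $\sigma_1,\dots,\sigma_{R_v-1}$ for this link, and put $\sigma_0=\sigma_{R_v}=1$. The link contributes to (2) the $R_v$ bonds
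$$
S_\mu=\sigma_{j-1}X^{(j)}\sigma_j,\qquad j=1,\dots,R_v.
$$

Each bond contains one, two or three spins. The product of the bonds of a link is $X_{v,g}$, and the new spins produce every pattern with that product exactly once. The map $S\mapsto(S_\mu)$ is therefore a bijection onto the bond patterns satisfying (6).

Regard the set $g$ of the link containing $\mu$ as a vector $g_\mu\in\mathbb F_2^I$. Define the frustration by
$$
f=\sum_{\mu:\,J_\mu=-1}g_\mu .
$$
It is uniform on $\mathbb F_2^I$, because the $g_\mu$ span this space. Its restrictions to $F_v$ and $F_e$ are written $f_v$ and $f_e$.

We call $v$ *occupied* if $f_v=0$, and *vacant* otherwise. The connected components of the set $H$ of occupied vertices are called *droplets*. The number of edges inside a vertex set $C$ is $e(C)$. Finally, put
$$
x=\frac R2\log\coth\beta,\qquad w_v=\frac{Q_v}{e^{\kappa_vQ_vx}-1},\qquad \lambda_v(n)=\frac{(1+w_v)^n}{Q_v-1}.\tag{7}
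$$
The map $\beta\mapsto x$ is a decreasing bijection of $(0,\infty)$.

**Lemma 4.** *There is a constant $Z_0>0$, independent of the couplings, such that*
$$
Z=Z_0\prod_{\text{droplets }C}Z_C,\qquad Z_C=\sum_{U\subset C}\ \prod_{v\in U}w_v\prod_{e\subset U}\big(q\,\mathbf 1[f_e=0]\big).\tag{8}
$$
*Consequently, for every complex $n$,*
$$
\langle Z^n\rangle=Z_0^n\prod_v(1-Q_v^{-1})\;\Xi,\qquad \Xi=\sum_H\prod_{\text{droplets }C\text{ of }H}W(C),\tag{9}
$$
*where $W(C)=\langle Z_C^n\rangle/\prod_{v\in C}(Q_v-1)$. In particular, $W(\{v\})=\lambda_v$.*

*Suppose that $0\le{\rm Re}\,n\le1$, and that $u\le1$ satisfies $u\ge q^{{\rm Re}\,n-1}$ and $u^{10}\ge(Q_v-1)^{-1}$ for all $v$. Then*
$$
|W(C)|\le u^{e(C)}\prod_{v\in C}(1+|\lambda_v|).\tag{10}
$$

*Proof.* Let $\xi_\mu=1$ if $J_\mu S_\mu=-1$, and $\xi_\mu=0$ otherwise. By the bijection above, $\xi$ runs once through the solutions of $\sum_\mu\xi_\mu g_\mu=f$. Hence
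$$
Z=(2\cosh\beta)^M\,{\rm Prob}\Big(\sum_vY_v=f\Big),\qquad Y_v=\sum_{\mu\text{ at }v}\xi_\mu g_\mu ,
$$
where the $\xi_\mu$ are now independent and $(-1)^{\xi_\mu}$ has mean $\tanh\beta$.

A non-trivial character of $\mathbb F_2^{I_v}$ equals $-1$ on exactly $Q_vq^{\deg v}/2$ vectors. Its mean on $Y_v$ is therefore $\alpha_v=e^{-\kappa_vQ_vx}$, whichever character is chosen. So the law of $Y_v$ is a mixture: it is $0$ with weight $\alpha_v$, and uniform on $\mathbb F_2^{I_v}$ with weight $1-\alpha_v$.

Let $U$ be the set of vertices taking the first alternative. Then $\sum_vY_v$ vanishes on the checks of vertices in $U$ and of edges inside $U$, and is uniform on the remaining checks. It equals $f$ with probability
$$
2^{-|I|}\prod_{v\in U}\big(Q_v\mathbf 1[f_v=0]\big)\prod_{e\subset U}\big(q\,\mathbf 1[f_e=0]\big).
$$
Summing over $U$ gives (8), with $Z_0=(2\cosh\beta)^M2^{-|I|}\prod_v(1-\alpha_v)$. Distinct droplets involve distinct $f_e$, which gives (9).

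For $0\le a={\rm Re}\,n\le1$, the $a$th power of a sum of positive terms is at most the sum of their $a$th powers. Thus
$$
|W(C)|\le\sum_{U\subset C}q^{(a-1)e(U)}\prod_{v\in U}|\lambda_v|\prod_{v\in C\setminus U}(Q_v-1)^{-1}.
$$
Since $e(C)\le e(U)+10|C\setminus U|$, this implies (10). ∎

The zeros of the moment are thus those of $\Xi$. For small $u$, $\Xi$ is close to the partition function of a hard-core gas with activities $\lambda_v$. Each $\log\lambda_v$ is an affine function of $n$, and when $\kappa_vQ_vx\le1$,
$$
\log\lambda_v=n\big[-\log(\kappa_vx)+O(\kappa_vQ_vx)\big]-\log(Q_v-1).\tag{11}
$$

The same representation controls the correlations.

**Lemma 5.** *For real $n$, with $c$ depending only on $q$, $\max Q_v$ and $\max\kappa_v$,*
$$
\chi(n)\le c\Big(1+\max_v\sum_{C\ni v}|C|\,W(C)\Big).\tag{12}
$$
*Moreover, $v$ is vacant with reweighted probability at least $\big(1+\sum_{C\ni v}W(C)\big)^{-1}$. The sums run over connected sets.*

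*Proof.* Deleting a given droplet $C$ from $H$ is injective and divides the weight in (9) by $W(C)$. It also leaves every vertex of $C$ vacant. This proves the last statement, and shows that $C$ is a droplet with probability at most $W(C)$.

The Gibbs measure is the law of $\xi$ conditioned on $\sum_vY_v=f$. This condition leaves one free vector $y_e\in\mathbb F_2^{F_e}$ per edge, namely the contribution of one of its endpoints. The weight of $(y_e)$ is the product of the probabilities of the $Y_v$. At a vacant vertex $Y_v\ne0$, so its factor is constant. Hence the $y_e$ split into independent groups: the edges touching each droplet, and the remaining single edges.

Given the $y_e$, the bond variables at different vertices are independent. Each spin at $v$ is a product of bond variables at $v$ and its neighbours. Two spins are therefore independent unless their vertices are within distance 3 of each other, or both within distance 2 of one droplet. Counting such pairs and averaging gives (12). ∎

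### 3.2. The square lattice: proof of Theorem 2

#### 3.2.1. Parameters and contours

Each cell of the torus $(\mathbb Z/L\mathbb Z)^2$ contains three vertices $a,b,b'$. Join each $a$ to the vertices $b,b'$ of its own cell and of the four nearest cells. The degrees are 10 and 5. The hard-core gas on this graph is a version of the lattice Widom–Rowlinson model [12]. We make all choices in section 3.1 translation invariant. The limit $\phi(n)$ then exists for real $n$ by the usual cutting into boxes, since deleting a bond changes $\log Z$ by at most $\beta$.

Let $\delta=(1-\bar n)/3$, and let $\Lambda$ be a large power of two. Take
$$
Q_a=\Lambda^{31},\qquad Q_b=Q_{b'}=\Lambda^{32},\qquad q\ge\Lambda^{3/\delta},\qquad\kappa_v=1.
$$
Parametrize the temperature by $x=\Lambda^{-33/\nu}$ with $0<\nu\le1-2\delta$. This range is of the form $\beta\ge\beta_0$.

Put $t=\log\lambda_b-\frac12\log\lambda_a$ and $\log\omega=\log\lambda_b+\frac12\log\lambda_a$. Then $\lambda_b^2=\omega e^t$ and $\lambda_a=\omega e^{-t}$. By (11), $t$ is an increasing affine function of $n$. As $\Lambda\to\infty$, uniformly in $\nu$ and in complex $|t|\le1$,
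$$
(n-\nu)\log(1/x)=2t+o(1),\qquad\lambda_a=\Lambda^2e^{2t+o(1)},\qquad\lambda_b=\Lambda e^{2t+o(1)}.
$$
For large $\Lambda$ we therefore have $|n-\nu|\le\delta\nu$, and (10) holds with $u=\Lambda^{-3}$. We also have
$$
1+|\lambda_a|\le8\Lambda^2,\qquad 1+|\lambda_b|\le8\Lambda,\qquad|\omega|\ge\Lambda^2/21.
$$

The upper bounds persist when a real $n$ is decreased to 0. They give $W(C)\le\Lambda^3(8/\Lambda)^{|C|}$, because $e(C)\ge|C|-1$. At most $c^m$ connected sets of size $m$ contain a given vertex, with $c$ absolute. So the sum in (12) is bounded, and (iii) will follow once $n_c$ is located in $|t|<1$.

Say that a cell is in state $+$ if exactly $b,b'$ are occupied, and in state $-$ if exactly $a$ is occupied. A cell is *$\pm$-correct* if all cells of the $3\times3$ square around it are in state $\pm$. A *contour* $\Gamma$ is a component of the set of incorrect cells, with diagonal adjacency allowed, together with the occupation of its cells. Its number of cells is $|\Gamma|$.

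Every droplet with more than one vertex lies in a single contour. If $H$ has $m_\pm$ cells that are $\pm$-correct, its weight in (9) is thus
$$
\omega^{L^2}e^{t(m_+-m_-)}\prod_\Gamma\rho(\Gamma),\qquad\rho(\Gamma)=\omega^{-|\Gamma|}\prod_{C\text{ in }\Gamma}W(C).
$$

To estimate $\rho$, count powers of $\Lambda$ in (10). A cell in state $\pm$ contributes 2. Any other cell, including its internal edges, contributes at most 1. Two nearest cells in opposite states contribute a further $-6$.

Call either of the last two patterns a defect. The square around each cell of $\Gamma$ contains a defect, whose cells belong to $\Gamma$, and each defect lies in at most nine such squares. Hence $\Gamma$ has at least $|\Gamma|/9$ defects, and
$$
|\rho(\Gamma)|\le\big(21\cdot8^3\,\Lambda^{-1/9}\big)^{|\Gamma|}=:e^{-\tau|\Gamma|}.\tag{13}
$$
We fix $\Lambda$ so that $\tau$ is a sufficiently large absolute constant, and put $\varepsilon=e^{-\tau/4}$.

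#### 3.2.2. A two-phase formula

Zeros at first order transitions are treated by Pirogov–Sinai theory in [13, 14]. Our droplet weights are not of finite range, so we give the short version of that argument which we need. We use the standard contour geometry of [14, section 3] and [15, chapter 7].

The diameter of a contour is the side of the smallest square containing it. Call a contour *small* if its diameter is at most $L/4$. It can then be viewed in the plane. It has a sign, that of the correct cells along its exterior. Its interior splits into ${\rm int}_+\Gamma$ and ${\rm int}_-\Gamma$ according to the signs along the inner boundaries.

Let $V$ be a part of such an interior, the whole torus, or a component left after removing the large contours. Let $\Xi_\pm(V)$ be the partition function in $V$ with boundary sign $\pm$, without the factors $\omega$. It admits contours not adjacent to the complement of $V$, and on the torus only small ones. The standard resummation over interiors gives
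$$
\Xi_\pm(V)=e^{\pm t|V|}\sum_{\{\Gamma\}}\prod K(\Gamma),\qquad K(\Gamma)=\rho(\Gamma)e^{\mp t|\Gamma|}\,\frac{\Xi_\mp({\rm int}_\mp\Gamma)}{\Xi_\pm({\rm int}_\mp\Gamma)},\tag{14}
$$
provided the denominators do not vanish. The sum is over families of disjoint, non-adjacent contours of sign $\pm$.

We use the Kotecký–Preiss theorem [16] in the following form. Suppose that $\tau$ is large and that all admitted contours satisfy
$$
|K(\Gamma)|\le e^{-\tau|\Gamma|/2}.\tag{15}
$$
Then the sum in (14) is non-zero, and its logarithm is an absolutely convergent series over connected clusters of contours. The terms whose cluster covers a given cell, and at least $m$ cells in all, have total modulus at most $\varepsilon^m$.

When (15) holds up to diameter $\ell$, define $\psi^{(\ell)}_\pm$ as $\pm t$ plus the sum of the terms whose cluster covers the origin, each divided by the number of cells covered. Here only contours of diameter at most $\ell$ are used. If only such contours are admitted in $V$, then
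$$
\big|\log\Xi_\pm(V)-|V|\psi_\pm^{(\ell)}\big|\le\varepsilon|\partial V|,\tag{16}
$$
where $\partial V$ is the inner boundary. On the torus there is an additional error $O(L^2\varepsilon^{L/2})$.

Put $h_\ell=\psi_+^{(\ell)}-\psi_-^{(\ell)}$. We claim that there are real $t_\ell$ and nested discs $D_\ell=\{|t-t_\ell|<1/(\ell+1)\}$ with the following properties. On $D_\ell$, the weights up to diameter $\ell$ are analytic and satisfy (15), and
$$
h_\ell(t_\ell)=0,\qquad|\partial_t\psi_\pm^{(\ell)}\mp1|\le\tfrac12,\qquad|\partial_t^2\psi_\pm^{(\ell)}|\le1.\tag{17}
$$

For $\ell=0$, take $t_0=0$. Assume the claim for $\ell$, and let $\Gamma$ have diameter $\ell+1$. Its interior admits only smaller contours. It has at most $(\ell+1)|\Gamma|$ cells and at most $8|\Gamma|$ boundary cells. Since $|h_\ell|\le3/(\ell+1)$ on $D_\ell$, equations (13), (14) and (16) give $|K(\Gamma)|\le e^{(6-\tau)|\Gamma|}$. This proves (15).

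Consequently $\psi_\pm^{(\ell+1)}$ is analytic on $D_\ell$ and differs from $\psi_\pm^{(\ell)}$ by at most $\varepsilon^{\ell+1}$. On the real axis these functions are real and $h_\ell'\ge1$. So $h_{\ell+1}$ has a real zero $t_{\ell+1}$ within $2\varepsilon^{\ell+1}$ of $t_\ell$.

The disc $D_{\ell+1}$ lies inside $D_\ell$, at distance at least $1/(2(\ell+2)^2)$ from its boundary. By Cauchy's estimate, the first two derivatives change by at most $8(\ell+2)^4\varepsilon^{\ell+1}$ in this step. The sum of these changes is less than $1/2$, which completes the induction.

It follows that $t_\ell\to t_c$ and $\partial_t\psi_\pm^{(\ell)}(t_c)\to s_\pm$ exponentially fast, with $|t_c|\le4\varepsilon$ and $1\le s_+-s_-\le3$.

Now take $\ell=\lfloor L/4\rfloor$ and $t\in D_\ell$. Write $\psi_\pm=\psi_\pm^{(\ell)}$ and $P=\max_\pm{\rm Re}\,\psi_\pm\ge-2$. Configurations without large contours contribute the two functions $\Xi_\pm$ of the whole torus. By (13) and (16), those with a given family of large contours, of total size $m$, contribute at most $2e^{L^2P+(3-\tau)m}$ in modulus.

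At most $c^m$ contours of size $m$ pass through a given cell, and a large contour has more than $L/4$ cells. The sum over non-empty families of large contours is therefore $O(e^{L^2P-L})$. We obtain
$$
\omega^{-L^2}\Xi=e^{L^2\psi_+}+e^{L^2\psi_-}+O(e^{L^2P-L}).\tag{18}
$$

#### 3.2.3. Locus of zeros

Let $n_c$ correspond to $t_c$, and put $\Delta=(s_+-s_-)(L^2/N)\,dt/dn$. This number does not depend on $L$.

Since ${\rm Re}\,h_\ell'\ge1$, the map $z=L^2h_\ell(t)$ is injective on $D_\ell$, and for large $L$ its image contains $|z|\le3L$. By (18), the equation $\Xi=0$ reads
$$
1+e^z=O(e^{-L})(1+|e^z|).
$$
Every solution is within $O(e^{-L})$ of a point $\pm(2k-1)\pi{\rm i}$. By Rouché's theorem there is exactly one near each such point with $k\le L/10$. By (17),
$$
h_\ell(t)=(s_+-s_-)(t-t_c)+O(|t-t_c|^2+e^{-L}).
$$
Inverting this relation proves (ii). In particular, the zeros meet the real axis at the angle $\pi/2$.

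For fixed real $\zeta$ and $t=t_c+\zeta/L^2$, equation (18) also gives
$$
\log(\omega^{-L^2}\Xi)-L^2\psi_+(t_c)\longrightarrow\log(e^{s_+\zeta}+e^{s_-\zeta}).
$$
The left side differs from $\log\langle Z^n\rangle$ by an affine function. It is therefore convex, and its derivative converges too. Taking $|\zeta|$ large shows that $\phi_N'$ increases by at least $\Delta-o(1)$ across every fixed neighbourhood of $n_c$. This proves (i).

Finally, each $t_\ell$ is continuous in $\beta$, and the convergence to $t_c$ is uniform. So $n_c$ is continuous in $\beta$. The bound $|n_c-\nu|\le\delta\nu$ shows that $n_c>\bar n$ at $\beta_0$ and that $n_c\to0$ as $\beta\to\infty$. ∎

### 3.3. The binary tree: proof of Theorem 3

The Ising ferromagnet on a Cayley tree has a transition of continuously variable order in the external field [17]. We produce the same mechanism in the replica number.

#### 3.3.1. A recursion

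Let $G$ be the complete binary tree of height $L$, with leaves at height 0. Then $N\asymp2^L$. Take $Q_v=q$ everywhere, $\kappa_v=\kappa$ on the leaves, and $\kappa_v=1$ elsewhere.

Write $\Xi_j$ for $\Xi$ on the tree of height $j$, with $\Xi_{-1}=1$, and put $p_j=\Xi_{j-1}^2/\Xi_j$. For real $n$, this is the reweighted probability that the root is vacant. Decomposing according to the droplet of the root gives
$$
p_j=G_j(p_{j-1},\dots,p_0):=\Big(1+\sum_{C\ni\,\rm root}W(C)\prod_{v\in C,\ {\rm ht}(v)>0}p_{{\rm ht}(v)-1}^2\Big)^{-1}.\tag{19}
$$
Let $G_\infty$ be the same expression for a tree without leaves.

Choose an integer $\kappa$ with $\kappa^{-1/2}<1-2^{\gamma-1}$. For $0<\nu<1$, put
$$
\bar p=\kappa^{-\nu/2},\qquad\bar\lambda=(1-\bar p)/\bar p^{3},\qquad\bar\theta=-2(1-\bar p).
$$
Restrict $\nu$ to a compact interval in $(0,1)$ on which $|\bar\theta|>\sqrt2$, and on which $|\bar\theta|$ takes values on both sides of $2^\gamma$. Fix the temperature and a local variable by
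$$
x=(q\bar\lambda)^{-1/\nu},\qquad t=(n-\nu)\log(1/x).
$$

As $q\to\infty$, equation (11) gives $\lambda_v\to\bar p^2\bar\lambda e^t$ on the leaves and $\lambda_v\to\bar\lambda e^t$ elsewhere. We may also take $u\to0$ in (10). The limiting recursion is thus
$$
p_j=\bar G(p_{j-1},t),\qquad p_0=\bar G(\bar p,t),\qquad\bar G(p,t)=(1+\bar\lambda e^tp^2)^{-1}.
$$
At $t=0$ it starts at the unstable fixed point $\bar p$, whose multiplier is $\bar\theta$.

By (10), the droplets of size $m\ge2$ contribute at most $(cu)^{m-1}$ to the sum in (19) when all $|p_i|\le1$. A droplet involving $p_{j-i}$ has size at least $i$, and one containing a leaf has size at least $j+1$.

Fix a small $r>0$, then a much smaller $\varepsilon>0$, and take $q$ large. For $j\ge1$, on the complex domain $|p_i-\bar p|\le2r$, $|t|\le2r$, we obtain
$$
|G_j-\bar G(p_{j-1},t)|\le\varepsilon,\qquad\Big|\frac{\partial G_j}{\partial p_{j-i}}\Big|\le\varepsilon^{i-1}\ \ (i\ge2),\qquad|G_j-G_\infty|\le\varepsilon^j.\tag{20}
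$$
The first two bounds also hold for $G_\infty$. All three are uniform in $\nu$.

#### 3.3.2. The critical point

On sequences with $\sup_j|p_j-\bar p|\le r$, consider the map
$$
(\mathcal Tp)_{j-1}=p_{j-1}+\big(p_j-G_j(p_{j-1},\dots,p_0)\big)/\bar\theta,\qquad j\ge1.
$$
By (20) and $1/|\bar\theta|<1/\sqrt2$, it contracts differences by a factor $3/4$, both in the norm $\sup_j|p_j|$ and in the norm $\sup_j2^j|p_j|$. It moves the constant sequence $\bar p$ by $O(|t|+\varepsilon)$.

For $t$ in a fixed small disc, it therefore has a fixed point $(\pi_j(t))$ within $r/2$ of $\bar p$. This sequence solves (19) for $j\ge1$. It is analytic in $t$, real for real $t$, and continuous in $\nu$.

In the same way, $p=G_\infty(p,p,\dots)$ has a solution $\pi_\infty(t)$ near $\bar p$. Iterating $\mathcal T$ from this constant sequence and using the weighted norm gives $\pi_j-\pi_\infty=O(2^{-j})$.

As $q\to\infty$, $p_0(t)-\pi_0(t)$ tends to $\bar G(\bar p,t)-\bar\pi(t)$, where $\bar\pi(t)$ is the fixed point of $\bar G(\cdot,t)$. This limit has a simple zero at $t=0$, because $\bar\pi'(0)=\partial_t\bar G/(1-\bar\theta)\ne\partial_t\bar G$. Hence $p_0-\pi_0$ has a simple real zero $t_c$ near 0. It defines $n_c\in(0,1)$.

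Let $a_i$ be the derivative of $G_\infty$ in its $i$th argument, at $t_c$ and at the constant sequence $\pi_\infty(t_c)$. Let $\theta$ be the solution near $\bar\theta$ of
$$
\theta=\sum_{i\ge1}a_i\theta^{1-i}.
$$
It is continuous in $\nu$ and tends uniformly to $\bar\theta$ as $q\to\infty$. We fix a large $q$, and then choose $\nu$ by the intermediate value theorem so that $|\theta|=2^\gamma$.

We next show that $d_j=p_j(t)-\pi_j(t)$ satisfies
$$
|d_j|\asymp2^{\gamma j}|t-t_c|\qquad\text{for complex }|t-t_c|\le c\,2^{-\gamma j}.\tag{21}
$$
This holds for $j=0$, and all $d_j$ vanish at $t_c$. Let $t\ne t_c$, and suppose that $|d_0|,\dots,|d_{k-1}|\le r/2$.

For $1\le j\le k$ we have $d_j=\sum_{i=1}^ja_{ji}d_{j-i}$, where $a_{ji}$ is the average of $\partial G_j/\partial p_{j-i}$ along the segment from $\pi$ to $p$. The ratios $\theta_j=d_j/d_{j-1}$ obey
$$
\theta_j=\sum_{i=1}^j\frac{a_{ji}}{\theta_{j-1}\cdots\theta_{j-i+1}}.
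$$
Induction and (20) give $|\theta_j|\ge4/3$. Hence $\sum_{j<k}|d_j|\le2r$ and $|t-t_c|=O(|d_{j-1}|)$.

By Cauchy's estimate and (20), the mixed derivative of $G_\infty$ in its $i$th and $l$th arguments is $O(\varepsilon^{(i+l-2)/2})$. The mixed derivative in the $i$th argument and $t$ is $O(\varepsilon^{i-1})$. Along the segment, the $l$th argument differs from $\pi_\infty(t_c)$ by $O(|d_{j-1}|+2^{l-j})$. Setting $a_{ji}=0$ for $i>j$, we get
$$
\sum_i|a_{ji}-a_i|=O(|d_{j-1}|+2^{-j}).
$$
Subtracting the equations for $\theta_j$ and $\theta$ then yields
$$
|\theta_j-\theta|\le O(|d_{j-1}|+2^{-j})+2\sum_{l=1}^{j-1}\varepsilon^l|\theta_{j-l}-\theta|.
$$
Summing over $j\le k$ gives $\sum_{j\le k}|\theta_j-\theta|=O(1)$, uniformly in $k$ and $t$. Thus $|d_k|\asymp|\theta|^k|d_0|$. For small $c$ this keeps $|d_k|\le r/2$, and (21) follows by induction.

#### 3.3.3. Order of the transition and the closest zero

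By (21), $p_0,\dots,p_j$ are analytic and within $r<\bar p$ of $\bar p$ on a disc $|n-n_c|\le c\,2^{-\gamma j}$. Since
$$
\log\Xi_L=-\sum_{j=0}^L2^{L-j}\log p_j,\tag{22}
$$
there is no zero within $c\,2^{-\gamma L}$ of $n_c$.

Let $\Psi_L(s)$ be $\log\Xi_L(n_c+s)$ minus its tangent at $s=0$. It is the cumulant generating function of the centred variable $\log Z$ under $\langle\cdots\rangle_{n_c}$.

For real $n$ near $n_c$, Lemma 5 and (10) give $c\le p_j\le1$. Together with Cauchy's estimate on the discs above, this shows that $\log p_j(n_c+s)$ differs from its tangent by $O(\min\{y^2,y\})$, where $y=2^{\gamma j}|s|$. As $1/2<\gamma<1$, summation in (22) gives
$$
0\le\Psi_L(s)\le c\,2^L|s|^{1/\gamma}\qquad\text{for small real }s.\tag{23}
$$
The same bounds show that $2^{-L}\log\Xi_L$ converges near $n_c$, and that its derivative at $n_c$ converges. The ratios $N/2^L$ and $2^{-L}\log Z_0$ converge as well. So $\phi$ exists near $n_c$ and satisfies the upper bound in (5).

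For the lower bound, (21) gives $|dp_j/dn|\ge c\,2^{\gamma j}$ at $n_c$ for large $j$, since $d\pi_j/dn$ is bounded. By Cauchy's estimate, this persists for $|s|\le c'2^{-\gamma j}$. For real $n$, the derivative $dp_j/dn$ is the covariance of $\log Z$ with the indicator that the root is vacant. The Cauchy–Schwarz inequality therefore gives
$$
\Psi_j''(s)\ge c\,2^{2\gamma j}\qquad\text{for real }|s|\le c'2^{-\gamma j}.\tag{24}
$$

In a tree of height $L>j$, condition on which vertices at height $j+1$ are vacant. By (8), the subtrees below vacant vertices contribute additively to $\log Z$. They are independent of each other and of the rest, and each has the reweighted law of the system of height $j$. Each vertex is vacant with probability at least $c$, so
$$
\Psi_L''(s)\ge c\,2^{L-j}\Psi_j''(s).
$$
Given a small $s$, take the largest $j$ with $|s|\le c'2^{-\gamma j}$ and integrate (24) twice. This gives $\Psi_L(s)\ge c\,2^L|s|^{1/\gamma}$ for $L>j$, which proves (i).

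It remains to find a zero. Consider the entire functions
$$
E_L(\zeta)=\Big\langle\exp\big(\zeta\,2^{-\gamma L}(\log Z-\langle\log Z\rangle_{n_c})\big)\Big\rangle_{n_c}.
$$
By (23), $|E_L(\zeta)|\le E_L({\rm Re}\,\zeta)\le\exp(c|\zeta|^{1/\gamma})$ on discs that exhaust the plane. Every subsequence therefore has a further subsequence converging to an entire function $E$ of order at most $1/\gamma<2$. We have $E(0)=1$, $E'(0)=0$ and, by (24), $E''(0)>0$.

By Hadamard's theorem, a zero-free entire function of order less than 2 is the exponential of an affine function. This is incompatible with these three values, so $E$ has a zero. Hurwitz's theorem now shows that the closest zero of $E_L$ stays bounded as $L\to\infty$. Since $N\asymp2^L$, this proves (ii).

Finally, for $0\le n\le n_c+c$ the activities are bounded independently of $q$, while $u$ is small. Equations (10) and (12) then give (iii). ∎

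## 4. Summary

We have examined how fast the zeros of $\langle Z^n\rangle$ can approach the interval $0<n<1$ when the number of bonds is $O(N)$. For Gaussian couplings, the rate $N^{-1/2}$ found for the DREM in [2] cannot be exceeded. For ±J couplings, the faster power laws that occur are exactly $N^{-\gamma}$ with $1/2<\gamma\le1$. Accordingly, the transition in the replica number can have any order in $[1,2)$.

In our examples the singularity comes from an ordering of the frustration in the reweighted disorder, while the spin glass susceptibility stays bounded. Analyticity breaking in $0<n<1$ thus need not be accompanied by RSB, even in a translation-invariant finite-range model at positive temperature. By Proposition 1, singularities of this strength disappear if the same bonds are given Gaussian couplings.

The construction uses three-spin bonds, very large blocks and low temperatures. We have not determined whether a rate faster than $N^{-1/2}$ is possible with pair interactions alone, as in the ±J Edwards–Anderson model. It also remains open whether the Gaussian bound extends to all ±J models above some universal temperature.
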